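# Target Assignment Below the Connectivity Threshold: The Exact Exponent of the Excess Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ robots and $n$ targets independently and uniformly in the unit square, and let $r$ be the smaller of the communication and target-sensing radii. Yu, Chung, and Voulgaris showed that the robots can attain the minimum total travel distance if their initial network is connected and sees every target. We determine what can be achieved when $r$ is a constant factor too small for this. Our lower bound covers all strategies, including those in which robots wait and then carry information along their optimal paths.

Suppose that $\pi nr^2=\alpha\log n$ for a fixed $\alpha\in(0,1)$. Every strategy exceeds the optimal distance by at least $n^{1/2-\alpha-o(1)}$ with high probability, and a simple strategy attains this exponent. Hence exact optimality has a sharp threshold at $\alpha=1$, and optimality up to a vanishing additive error has one at $\alpha=1/2$.

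## I. Introduction

This paper concerns robots that must occupy an equal number of static targets while traveling as little as possible in total. A robot can talk only to nearby robots and sees only nearby targets. We ask how much distance these limits must cost.

Yu, Chung, and Voulgaris [1] observed that they cost nothing if, at time zero, the communication graph is connected and every target is sensed. They gave an explicit number of robots, of order $r^{-2}\log(1/r)$, that makes both conditions likely, and showed that connectivity requires this order. Their Theorem 4 also presents the two conditions as necessary for optimality with probability one. Its proof uses a special family of instances and considers decisions made at time zero. It does not show that optimality is *unlikely* in a large disconnected network.

The difference matters because waiting costs no distance. A robot that is sure of its target can leave first. On the way it may find a hidden target or an isolated robot, and the news may allow others to leave. Such encounters are to be expected, since the targets around an isolated robot have to be filled by other robots. A lower bound must therefore control the optimal matching near the rare places where the network has a hole.

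Smith and Bullo [2] proved lower bounds for the same task, but for completion time and for the class of monotonic algorithms. Bai et al. [3] gave approximation guarantees for robots that visit several targets. The connectivity threshold is due to Penrose [4]. The order of the optimal distance was found by Ajtai, Komlós, and Tusnády [5], and its leading constant on the torus by Armegioiu et al. [6]. We know of no earlier result that rules out exact optimality with high probability, for all strategies, when $nr^2$ is of order $\log n$.

We make three contributions. First, we prove the lower bound stated in the abstract. It holds even if one of the two radii is unlimited. Second, we give a strategy with the same exponent. Third, we show that a random planar matching has many *quiet regions*, where its dual potential can be made constant at little cost. This is the main step of the proof.

Several of the tools are classical. The geometry of transport rays is familiar from Monge's problem [7]. The second-moment bound for a planted signal comes from detection theory [8]. Spreading a change of measure over many scales is in the spirit of Mermin–Wagner arguments.

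Section II collects background and Section III states the results. Section IV constructs the quiet regions, Section V proves the lower bound, and Section VI gives the strategy. Section VII concludes.

## II. Preliminaries

Logarithms are natural, and $B(z,R)$ is a closed disc. We write $|\cdot|$ for length or area, and $a\lesssim b$ for $a=O(b)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Optimizers are always chosen measurably.

### A. Matchings and Potentials

A *potential* is a 1-Lipschitz function on $\mathbb R^2$. For a compactly supported signed measure $\eta$ of total mass zero, let
$$\|\eta\|=\max_u\langle u,\eta\rangle,\qquad \operatorname{gap}_\eta(u)=\|\eta\|-\langle u,\eta\rangle,$$
where the maximum is over potentials. By Kantorovich duality, $\|\eta\|$ is the least cost of transporting $\eta^+$ to $\eta^-$. Moreover, every optimal potential satisfies $u(x)-u(y)=|x-y|$ on the support of every optimal plan. We call such a segment *tight*. Clearly
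$$\operatorname{gap}_{\eta'}(u)\le \operatorname{gap}_\eta(u)+2\|\eta-\eta'\|. \tag{1}$$

We identify a configuration of robots $x_i$ and targets $y_i$ with $\eta=\sum\delta_{x_i}-\sum\delta_{y_i}$. Then $\|\eta\|$ is the length of an optimal matching.

### B. Two Geometric Facts

Both facts follow from the law of cosines.

**(A)** Let $u$ be a potential with $u(x)-u(z)\ge|x-z|-\sigma$ and $u(z)-u(y)\ge|y-z|-\sigma$. Then $|x-y|\ge |x-z|+|y-z|-2\sigma$, so the angle $\phi$ between $x-z$ and $z-y$ satisfies
$$\phi^2\min(|x-z|,|y-z|)\lesssim\sigma.$$

**(B)** If $|x|<|y|$ and the vectors $x,y$ form an angle $\phi$, then
$$|y-x|\le |y|-|x|+\frac{|x||y|\phi^2}{2(|y|-|x|)}.$$

### C. Uniform Samples

For $n$ uniform robots and $n$ uniform targets in the unit square, the optimal matching has length $O(\sqrt{n\log n})$ w.h.p. [5]. The graph joining robots within distance $r$ is connected w.h.p. if $\pi nr^2-\log n\to\infty$ [4].

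If $X_1,\dots,X_m$ are i.i.d. with law $\nu$ on a set of diameter $O(\ell)$, then
$$\mathbf E\Big\|\sum_i\delta_{X_i}-m\nu\Big\|\lesssim \ell m^{3/4}. \tag{2}$$
To see this, round to a grid of $O(\sqrt m)$ squares of side $\ell m^{-1/4}$ and bound each count error by its standard deviation.

In the proofs we scale the square to $Q=[0,\sqrt n]^2$, so that both densities equal one. Let $Q^\circ$ consist of the points of $Q$ at distance at least $n^{1/4}$ from its boundary.

Call $z$ *$(L,R)$-regular* if, in every annular sector centered at $z$ and contained in $B(z,R)$, the numbers of robots and of targets both differ from the area $a$ by at most $L\sqrt{1+a}$. Each sector lies between two members of a family of $R^{O(1)}$ sectors whose areas differ by at most one. Bernstein's inequality therefore gives, for large $L,R$ and $B(z,R)\subset Q$,
$$\mathbf P(z\text{ is not }(L,R)\text{-regular})\le R^{O(1)}e^{-\Omega(L)}. \tag{3}$$

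## III. The Excess Distance of Target Assignment

### A. Problem Statement

We use the range-based model of [1]. The $n$ labeled robots and $n$ targets are independent and uniform in the unit square. Robots move at unit speed or stand still, and each senses the targets within distance $r_{\rm sense}$. Robots within distance $r_{\rm comm}$ are linked, and information spreads instantly through a connected component. The robots may know $n$ and share coordinates, a clock, and a random seed. In the end every target must be occupied.

The lower bound uses only the following property of a strategy.

*Causality.* Take two runs with the same seed and a set of robots whose initial positions agree in both. Suppose that up to time $t$, in both runs, no robot in the set is linked to a robot outside it or senses a target that is absent from the other run. Then the robots in the set move identically up to time $t$.

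Let $D_n$ be the total distance traveled, let $D_n^*$ be the length of an optimal matching, and put $r=\min(r_{\rm comm},r_{\rm sense})$.

### B. Main Results

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$. If $\pi nr^2\le\alpha\log n$, then, uniformly over all strategies,*
$$\mathbf P\big(D_n-D_n^*\le n^{1/2-\alpha-\epsilon}\big)\to0.$$

**Theorem 2.** *Fix $\alpha,\epsilon>0$ and suppose that $\pi nr^2\ge\alpha\log n$. If $\alpha\le1$, some strategy has $D_n-D_n^*\le n^{1/2-\alpha+\epsilon}$ w.h.p. If $\alpha>1$, some strategy has $D_n=D_n^*$ w.h.p.*

The case $\alpha>1$ is essentially contained in [1] and [4]. Solving for $n$ gives the following.

**Corollary 3.** *Let $r\to0$ and $n\to\infty$, fix $\epsilon>0$, and put $n_c=\frac2\pi r^{-2}\log\frac1r$. If $n\ge(1+\epsilon)n_c$, exact optimality is attainable w.h.p. If $n\le(1-\epsilon)n_c$, every strategy attains it with probability $o(1)$.*

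For a fixed failure probability, the sufficient numbers of robots in [1] have leading constants $10$ for communication and $4$ for sensing. They can thus be reduced by factors of $5\pi$ and $2\pi$, and no strategy can reduce them further.

**Remark.** Connectivity is not necessary on individual instances. Let all targets be known and the optimal assignment be unique. Suppose that $x_n$ is the unique point of the square farthest from the other robots, and that $r_{\rm comm}$ is slightly less than this distance. Suppose also that the other robots are connected. They can then locate $x_n$ accurately enough to determine the assignment. If one of their targets lies within range of $x_n$, the robot arriving there passes the assignment on. No robot guesses, and no distance is wasted.

## IV. Quiet Regions of the Optimal Matching

From now on we work in $Q=[0,\sqrt n]^2$, put $\lambda=\log n$, and take $n$ large. Define the *slack* of a potential and the *flattening cost* of a disc by
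$$s_u(z,R)=2R-\operatorname*{osc}_{B(z,R)}u,\qquad G_\eta(z,\sigma)=\min\{\operatorname{gap}_\eta(u):u\text{ constant on }B(z,\sigma)\}.$$The slack is continuous and nondecreasing in $R$, and 2-Lipschitz in $z$. By (1), $G_\eta$ is 2-Lipschitz in $\eta$.

Section V plants a trap of radius about $\sqrt\lambda$. For the trap to dictate the potential near it, we need $G=o(\lambda^{3/2})$ there. This section finds enough such places.

### A. Slack Permits Flattening

**Lemma 4.** *Let $\sigma,L\ge1$, let $z$ be $(L,2R)$-regular for $\eta$, and suppose that $s_u(z,R)\ge2\sigma$. There is a potential $u^\flat$, equal to a constant $c$ on $B(z,\sigma)$, such that $|c-u(z)|\le\sigma$, each value $u^\flat(x)$ lies between $c$ and $u(x)$, and*
$$|\langle u-u^\flat,\eta\rangle|\lesssim L\sigma^{5/4}R^{3/4}\log(2R).$$

*Proof.* Take $z=0$ and choose $R'\in[\sigma,R]$ with $s_u(0,R')=2\sigma$. Let $a$ and $b$ maximize and minimize $u$ on $B(0,R')$, and put $c=(u(a)+u(b))/2$. Then $u(a)-c=c-u(b)=R'-\sigma$. Hence $|c-u(0)|\le\sigma$, and $|u(x)-c|\le|x|-\sigma$ whenever $|x|\ge R'$.

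Let $u^\flat(x)$ be the point nearest to $u(x)$ in the interval with endpoints $c\pm(|x|-\sigma)^+$. This defines a potential. The function $v=u-u^\flat$ vanishes outside $B(0,R')$ and satisfies $|v|\le2\sigma$. By symmetry it suffices to estimate $\langle v^+,\eta\rangle$.

Consider an annulus $t\le|x|<2t$ with $t=2^i\sigma<R'$. Wherever $v(x)>0$ in it, we have $u(x)-u(0)\ge|x|-2\sigma$. Also $u(0)-u(b)\ge R'-2\sigma$. By (A), these points $x$ lie in a single sector of angle $O(\sqrt{\sigma/t})$. (This is vacuous if $t<4\sigma$, and otherwise $|b|\ge t/2$.) The sector has area $O(A)$, where $A=\sigma^{1/2}t^{3/2}$.

Divide the sector into $m\times m$ cells, evenly in radius and in angle. For $x,y$ in the annulus,
$$v^+(y)\le v^+(x)+|y-x|-(|y|-|x|).$$
Number the cells of one angular column outward. By (B), the supremum of $v^+$ on cell $k+2$ is at most its infimum on cell $k$ plus $O(\sigma/m)$. Telescoping shows that the oscillations in a column sum to $O(\sigma)$. Over all cells they sum to $O(\sigma m)$.

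Let $v_m$ equal $\inf v^+$ on each cell. For $m\le\sqrt A$, regularity gives
$$|\langle v_{2m}-v_m,\eta\rangle|\lesssim\sigma m\cdot L\sqrt{1+A/m^2}\lesssim L\sigma\sqrt A.$$
The same bound holds for $|\langle v_1,\eta\rangle|$. It also holds for the remainder $v^+-v_m$ when $m\asymp\sqrt A$, because each cell then contains $O(L)$ points. Summing over dyadic $m$, the annulus contributes $O(L\sigma^{5/4}t^{3/4}\log(2t))$.

On $B(0,\sigma)$, the function $v$ is 1-Lipschitz and the polar cells have diameter $O(\sigma/m)$. The same argument applies there with $A=\sigma^2$. Summing over $t$ proves the lemma. ∎

### B. Short Edges Force Slack

Let $F$ be large and put $\tau=F^{-40}$. Call a point $x$ *$F$-generic* if:

- $B(x,F^{1/8})$ contains at least two robots; and
- for every unit vector $e$ and every two disjoint robot–target pairs in $B(x,2F)$, at least one of their difference vectors $v$ (robot minus target) has $|v|-e\cdot v>\tau$.

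If the second condition fails, then one difference vector is shorter than $\sqrt\tau$ or the two form an angle $O(\tau^{1/4})$. The expected number of such quadruples is $O(F^8\tau^{1/4})$. For the uniform configuration and $B(x,2F)\subset Q$, we obtain
$$\mathbf P(x\text{ is not $F$-generic})\lesssim F^{-2}. \tag{4}$$

Fix an optimal matching. Call $x$ *$F$-good* if it is $F$-generic and every robot in $B(x,F^{1/8})$ has an edge of length at most $F$.

**Lemma 5.** *Let $\sigma\ge1$ and $R\ge F^{84}\sigma$. Let $W^R$ be the $R$-neighborhood of a measurable set $W$. For every configuration $\eta$ and potential $u$,*
$$|\{z\in W:s_u(z,R)\le\sigma\}|\lesssim|\{x\in W^R:x\text{ is not $F$-good}\}|+F^{41}\operatorname{gap}_\eta(u).$$

*Proof.* Call $x$ *aligned* if some unit vector $e$ satisfies $|u(y)-u(x)-e\cdot(y-x)|\le\tau/4$ for all $y\in B(x,2F)$.

If $x$ is both good and aligned, some robot within $F^{1/8}$ of $x$ has an edge whose length exceeds the drop of $u$ along it by at least $\tau/2$. These differences are nonnegative, and they sum over all edges to $\operatorname{gap}_\eta(u)$. So the good aligned points have area $O(F^{41}\operatorname{gap}_\eta(u))$. It remains to bound the left side by a constant times the aligned area in $W^R$.

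Suppose that $s_u(z,R)\le\sigma$. Choose $a,b\in B(z,R)$ with $u(a)-u(b)\ge2R-\sigma$, and let $e_z$ be the direction of $a-b$. The midpoint of $a$ and $b$ is within $\sqrt{\sigma R}$ of $z$. Define
$$T_z=\{z+te_z+ye_z^\perp:|t|\le R/4,\ |y|\le\sqrt{\sigma R}\},\qquad w(x)=e_z\cdot x-u(x).$$
Since $u(a)-|x-a|\le u(x)\le u(b)+|x-b|$, the function $w$ has oscillation $O(\sigma)$ on the concentric tube of twice the length.

Also, $w$ is nondecreasing in direction $e_z$. With $h=F^{43}$, the average of $w(x+he_z)-w(x-he_z)$ over $x\in T_z$ is therefore $O(h\sigma/R)=O(F^{-41})$. For $y\in B(x,2F)$, the Lipschitz condition gives
$$w(x-he_z)-O(F^2/h)\le w(y)\le w(x+he_z)+O(F^2/h).$$
Hence at least half of $T_z$ is aligned.

If $x\in T_z\cap T_{z'}$, apply (A) at $x$ to the points $x+Re_z/4$ and $x-Re_{z'}/4$. This gives $|e_z-e_{z'}|\lesssim\sqrt{\sigma/R}$. So the centers of all tubes containing $x$ lie in a rectangle of area $O(R\sqrt{\sigma R})=O(|T_z|)$. Fubini's theorem completes the proof. ∎

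### C. Passing to a Smaller Scale

The next lemma lowers the flattening cost by adding robots and targets that oppose the flow through a disc.

**Lemma 6.** *Let $\ell\ge100\sigma\ge400$, let $z$ be $(L,8\ell)$-regular with $L\ge1$, and let $q\ge G_\eta(z,\sigma)/\sigma$ be a positive integer. Divide the annulus $2\ell<|x-z|<3\ell$ into the smallest number of congruent sectors of angle at most $\frac17\sqrt{\sigma/\ell}$. Let $\nu_P$ be the uniform probability measure on a sector $P$.*

*There are measures $g_1,g_2$ of mass $q$, each a nonnegative integer combination of $O(1)$ of the $\nu_P$, such that*
$$G_{\eta+g_1-g_2}(z,\sigma/4)\lesssim L\sigma^{5/4}\ell^{3/4}\log\ell+\ell.$$

*Proof.* Take $z=0$, and let $d$ be the mean of $|x|$ over a sector. For an ordered pair of sectors, put
$$\psi_{P,P'}(u)=\langle u,\nu_P-\nu_{P'}\rangle-2d+2\sigma.$$
All these numbers are nonpositive if $u$ is constant on $B(0,\sigma)$.

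By the minimax theorem, the expression
$$\langle u,\eta\rangle-q\sum\mu_{P,P'}\psi_{P,P'}(u)$$
has a saddle point. Here $u$ maximizes over potentials, and $\mu$ minimizes over nonnegative weights of sum at most one. At the saddle point, $u$ is optimal for $\eta+g$, where
$$g=q\sum\mu_{P,P'}(\nu_{P'}-\nu_P).$$
Call a pair *active* if its weight is positive. Active pairs have $\psi_{P,P'}(u)\ge0$. The saddle value equals $\langle u,\eta\rangle-q\max\psi^+$ and is at least $\|\eta\|-G_\eta(0,\sigma)$. Hence $\max\psi\le\sigma$, that is,
$$\langle u,\nu_P-\nu_{P'}\rangle\le2d-\sigma\quad\text{for all }P,P'. \tag{5}$$

We claim that $s_u(0,4\ell)\ge\sigma/2$. Otherwise there are $a,b\in B(0,4\ell)$ with $u(a)-u(b)>8\ell-\sigma/2$, and so $|a|,|b|\ge3.5\ell$. Let $P$ and $P'$ be the sectors in their directions. By (B), $|a-x|\le4\ell-|x|+\sigma/4$ on $P$, and likewise for $b$ on $P'$. Averaging gives $\langle u,\nu_P-\nu_{P'}\rangle>2d-\sigma$, contrary to (5).

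Apply Lemma 4 with $\sigma/4$ and $R=4\ell$ to obtain $u^\flat$ and $c$. Since $|\langle u,\nu_P\rangle-u(0)|\le d$ for every sector, each active pair satisfies
$$\langle u,\nu_P\rangle-u(0)\ge d-2\sigma,\qquad u(0)-\langle u,\nu_{P'}\rangle\ge d-2\sigma. \tag{6}$$
We have $d\ge2\ell$, and the sectors have diameter at most $1.1\ell$. Thus $u>c$ throughout $P$ and $u<c$ throughout $P'$. It follows that $\langle u-u^\flat,g\rangle\le0$, and so
$$\operatorname{gap}_{\eta+g}(u^\flat)\le\langle u-u^\flat,\eta\rangle\lesssim L\sigma^{5/4}\ell^{3/4}\log\ell.$$

By (6), every active $P$ contains a point $x$ with $u(x)-u(0)\ge|x|-2\sigma$. Every active $P'$ contains a point $y$ with $u(0)-u(y)\ge|y|-2\sigma$. Fact (A) applies to any such $x$ and $y$, even if they come from different pairs. So only $O(1)$ sectors are active.

Add the same multiple of one $\nu_P$ to both parts of $g$ to bring their masses to $q$. Then round the $O(1)$ coefficients, preserving these masses. This changes $g$ by $O(\ell)$ in norm. ∎

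### D. Many Quiet Regions

Put $p=\exp(-(\log\lambda)^{10})=n^{-o(1)}$.

**Proposition 7.** *W.h.p. the uniform configuration $\eta$ admits a set $Z\subset Q^\circ$ of area at least $pn$ with the following property. Every potential $u$ with $\operatorname{gap}_\eta(u)\le\sqrt n$ satisfies*
$$|\{z\in Z:s_u(z,\lambda^{0.8})\le\lambda^{0.55}\}|\le\lambda^{-1/2000}|Z|.$$

*Proof.* A *node* is a point $z\in\lambda\mathbb Z^2$ with $B(z,\lambda/2)\subset Q^\circ$. We look for $Z$ among the unions of discs of radius $\lambda/4$ about nodes. Let $\mathcal A$ be the set of configurations with no such $Z$. Suppose that $\mathbf P(\mathcal A)\ge\gamma>0$ along a subsequence.

Set $L=(\log\lambda)^2$ and $F=\lambda^{1/400}$. Let $t$ be the least integer with $4^t\lambda\ge\lambda^{170000}$, so that $t=O(\log\lambda)$. For $0\le j\le t$, define
$$\sigma_j=4^{t-j}\lambda,\qquad \ell_j=\sigma_j^{1.001},\qquad \Gamma_j=L^2\sigma_j^{5/4}\ell_j^{3/4},\qquad q_j=\lceil\Gamma_j/\sigma_j\rceil.$$
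Let $\mathbf P_j$ be the law of $N_j=n+\sum_{i<j}q_i$ uniform robots and equally many uniform targets in $Q$. For a node $z$, let $E_j(z)$ be the event that:

1. $\eta$ is within $\sum_{i<j}6q_i\ell_i$ in norm of a member of $\mathcal A$;
2. $z$ is $(L,8\ell_j)$-regular;
3. at most a fraction $1/F$ of $B(z,\lambda/3)$ is not $F$-generic;
4. $G_\eta(z,\sigma_j)\le\Gamma_j$.

*The first scale.* By [5], w.h.p. only $O(n\lambda^{-3/2})$ edges of the optimal matching are longer than $\lambda^2$. Together with (4), this shows that w.h.p. all but $o(n)$ of the area of $Q$ is $\lambda^2$-good.

Apply Lemma 5 to an optimal potential $u$, with $W=Q^\circ$ and with $\lambda^2,3\sigma_0,\ell_0$ in place of $F,\sigma,R$. The slack is 2-Lipschitz in $z$, so all but a fraction $o(1)$ of the nodes have $s_u(z,\ell_0)\ge2\sigma_0$. Lemma 4 gives condition 4 at those of them that are regular. By (3) and (4), the average of $\mathbf P_0(E_0(z))$ over the nodes is at least $\gamma-o(1)$.

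*One step.* We claim that
$$\mathbf P_{j+1}(E_{j+1}(z))\ge e^{-O(L^4)}\,\mathbf P_j(E_j(z)). \tag{7}$$
Drop the index $j$ from the parameters. Given $\eta\in E_j(z)$, take $g_1,g_2$ from Lemma 6. Add $q$ robots and $q$ targets, independently and uniformly in the sectors, in the numbers prescribed by $g_1$ and $g_2$.

By (2), the result differs from $\eta+g_1-g_2$ by $O(\ell q^{3/4})=o(\sigma^2)$ in expected norm. Since $\log\ell=o(L)$, condition 4 holds at the next scale with probability at least $1/2$. The additions have norm at most $6q\ell$ and avoid $B(z,2\ell)\supset B(z,8\ell_{j+1})$. So conditions 1–3 persist.

There are at most $(q\ell)^{O(1)}\le e^L$ possible pairs $(g_1,g_2)$. For some fixed pair, the probability of starting in $E_j(z)$ and ending in $E_{j+1}(z)$ is therefore at least $\frac12e^{-L}\mathbf P_j(E_j(z))$.

Suppose this pair adds $m_P$ robots to the sector $P$. Let $A\asymp\sigma^{1/2}\ell^{3/2}$ be the area of a sector, and let $N_P$ be the final number of robots in $P$. The resulting set of robots has the following density with respect to $N+q$ uniform points, where $(\cdot)_m$ is a falling factorial:
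$$\frac{\prod_P(N_P)_{m_P}(n/A)^{m_P}}{(N+q)_q}\le\prod_P(N_P/A)^{m_P}.$$
If we start in $E_j(z)$, then $N_P\le A+2L\sqrt A+q$. Since $q\lesssim L^2\sqrt A$, the density is at most $e^{O(L^4)}$. The same holds for the targets, which proves (7).

*The last scale.* Iterate (7) and average over the nodes. We find a configuration $\eta'$ for which $E_t(z)$ holds at a fraction $\exp(-O((\log\lambda)^9))$ of the nodes. Let $Z$ be the union of the discs $B(z,\lambda/4)$ about these nodes. Then $|Z|\ge pn$.

At each such node, the optimal matching of $\eta'$ has length at most
$$G_{\eta'}(z,\lambda)\le\Gamma_t\le\lambda^2F^{1/2}$$
inside $B(z,\lambda)$, because a potential that is constant on the disc gains nothing from that length. So at most $\lambda^2F^{-1/2}$ robots in $B(z,\lambda/2)$ have edges longer than $F$. Together with condition 3, this shows that all but a fraction $O(F^{-1/4})$ of $B(z,\lambda/3)$ is $F$-good.

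Choose $\eta\in\mathcal A$ with $\|\eta-\eta'\|\le\lambda^{O(1)}$. If $\operatorname{gap}_\eta(u)\le\sqrt n$, then $\operatorname{gap}_{\eta'}(u)\le2\sqrt n$ by (1). Since $F^{84}\le\lambda^{0.25}$, Lemma 5 applied to $\eta'$ bounds the exceptional area in the proposition by
$$O\big(F^{-1/4}|Z|+F^{41}\sqrt n\big)\le\lambda^{-1/2000}|Z|.$$
This contradicts $\eta\in\mathcal A$. ∎

## V. A Lower Bound for All Strategies

We may assume that $\alpha+\epsilon<1$. Define $\rho$ by $\pi\rho^2=\alpha\lambda$. After scaling, either the communication radius or the sensing radius is at most $\rho$. We treat the two cases together. Constants in this section may depend on $\alpha$ and $\epsilon$.

### A. A Disc That Cannot Be Entered Safely

In this subsection lengths are measured in units of $\rho$, and discs are centered at the origin. Fix a small $\delta>0$ and a large $K$, and put $V=1+4\delta$. Call $B(\delta)$ the *core*.

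Define a density $g_0$ as follows. On the core it is $-1/2$ in the communication case and $-1$ in the sensing case. On the rest of $B(V)$ it is $-1$. On $B(K/2)\setminus B(V)$ it is the positive constant that makes $\int g_0=0$, and elsewhere it vanishes.

**Lemma 8.** *There are $c>0$, $b\in(0,1/2)$, and finitely many densities, given in polar coordinates by*
$$g_j=g_0+b\cos(2(\theta-\phi_j))\,\mathbf 1_{B(\delta)},\qquad 1\le j<J,$$
*such that the sets of potentials $\mathcal U_j=\{u:\operatorname{gap}_{g_j}(u)\le c\}$, $0\le j<J$, have these properties.*

*(i) If $|x|=\delta$ and $|y|=2\delta$, then $u(x)-u(y)\le|x-y|-c$ for every $j$ and every $u\in\mathcal U_j$.*

*(ii) If $|x|=V$ and $|y|=1+3\delta$, there is a $j$ such that $u(x)-u(y)\le|x-y|-c$ for every $u\in\mathcal U_j$.*

*Proof.* For $g_0$, couple the sources and sinks on each ray independently. This plan costs $\int|x|g_0$, so it is optimal. Its support contains $(x,0)$ whenever $|x|=K/2$. Every optimal potential for $g_0$ therefore equals $|x|$ plus a constant on $B(K/2)$.

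By compactness we can choose $b$ so small that, for every angle $\phi$, all optimal potentials of the perturbed density are within $\delta/4$ of such a function on $B(K/2)$. For these potentials no pair in (i) is tight.

Now take $\phi=0$. The positive part of the perturbed density is distributed uniformly over the lines through the origin, but the negative part is not. Hence the support of an optimal plan contains a pair that is not collinear with the origin and whose segment enters the interior of $B(V)$ from outside.

For an open interval of angles, this segment crosses the radial segment from radius $V$ to radius $1+3\delta$, at a point interior to both. By (A) with $\sigma=0$, no optimal potential is tight on these radial segments. Choose finitely many rotations $\phi_j$ whose intervals cover the circle. A nonradial pair in (ii) is not tight for any optimal potential of $g_0$.

We have shown that $u(x)-u(y)<|x-y|$ in (i) and (ii) for exactly optimal potentials. The pairs $(x,y)$ form a compact set, and so do the potentials on $B(K)$ with $u(0)=0$. A sequence of counterexamples with $c\to0$ would therefore give a contradiction in the limit. ∎

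For each *scenario* $j\in\{0,\dots,J-1\}$, define a robot density and a target density by
$$(f_j^X,f_j^Y)=\begin{cases}(1+g_j,\ 1)&\text{in the communication case,}\\ (1+g_0,\ 1+g_0-g_j)&\text{in the sensing case.}\end{cases}$$
Both have mean one on $B(K)$, and their difference is $g_j$. No robots lie in $B(V)$ outside the core. The scenario affects only the positions of the core robots in the first case, and only those of the core targets in the second.

We take $\delta$ small enough and $K$ large enough that
$$H:=\rho^2\max_j\int\big[(f_j^X-1)^2+(f_j^Y-1)^2\big]\le(\alpha+\epsilon/2)\log n. \tag{8}$$
This is possible because the integrals tend to $\pi$ as $\delta\to0$ and $K\to\infty$.

### B. Proof of Theorem 1

In the scaled square, we must show that the excess $D-\|\eta\|$ is greater than $m=n^{1-\alpha-\epsilon}$ w.h.p.

For each configuration fix an optimal potential $u$. Along the trajectory of each robot, lay down the nonnegative mass
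$$\Big(|\dot x_i(t)|+\frac{d}{dt}u(x_i(t))\Big)\,dt.$$
The total mass is the excess. A piece of trajectory from $x$ to $y$ carries at least $|x-y|-u(x)+u(y)$. Call $z$ *lossy* if $B(z,K\rho)$ receives mass at least $c\rho$. If the excess is at most $m$, the lossy points have area $O(\rho m)$.

*Step 1: planting traps.* To *plant* scenario $j$ at $z$, redraw independently every robot and target in $B(z,K\rho)$. Use the densities $f_j^X$ and $f_j^Y$, scaled to this disc and normalized.

Start from the uniform law, and let $\mathcal L_{z,j}$ be the likelihood ratio of the result. The points remain independent. Using $1+x\le e^x$ and Cauchy–Schwarz, we get $\mathbf E[\mathcal L_{z,j}\mathcal L_{z',j'}]\le e^H$. This expectation equals one if the two discs are disjoint.

Planting a uniform scenario at a uniform site of $Q^\circ$ therefore changes the law, in total variation, by at most
$$O\big((\rho^2e^H/n)^{1/2}\big)=n^{-\Omega(1)}.$$
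By Cauchy–Schwarz and (8), we also have
$$\mathbf P(\text{the planted site is lossy and the excess is at most }m)\lesssim(e^H\rho m/n)^{1/2}=n^{-\Omega(1)}.$$

Now perform $k=\lceil p^{-2}\rceil=n^{o(1)}$ independent plantings. The law still changes by only $n^{-\Omega(1)}$. With probability $1-n^{-\Omega(1)}$ the sites are more than $\lambda$ apart. The plantings then commute, so any one of them can be regarded as the last. A union bound gives
$$\mathbf P_{\rm uniform}(\text{excess}\le m)\le\mathbf P_{\rm planted}(\text{no planted site is lossy})+o(1). \tag{9}$$

*Step 2: the traps control the potential.* Let $\eta$ be the configuration before planting, and take $Z$ from Proposition 7. Fix an integer $T$. W.h.p. at least $T$ sites fall in $Z$, and we call the first $T$ of them *special*. By (3), w.h.p. all $k$ sites are $(\lambda^{0.1},2\lambda^{0.8})$-regular for $\eta$.

At each special site, generate the redrawn points for all $J$ scenarios. Couple them so that only the positions of the core robots, or of the core targets, depend on the scenario. This is possible because the core has the same mass in all scenarios. We obtain $J^T$ possible final configurations.

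We claim that the following holds w.h.p.

> $(*)$ In each of these configurations, and at each special site $z_i$ with scenario $j_i$, the rescaled optimal potential $x\mapsto u(z_i+\rho x)/\rho$ belongs to $\mathcal U_{j_i}$.

Since $T$ and $J$ are fixed, it suffices to treat one configuration $\eta^+$ and one site $z_i$. Let $\eta^-$ be the configuration with this planting omitted, and let $u^-$ be an optimal potential for it. W.h.p. $\|\eta^--\eta\|\lesssim k\rho^3$, so $\operatorname{gap}_\eta(u^-)\le\sqrt n$.

Given $\eta$ and the indices of the sites in $Z$, the point $z_i$ is uniform in $Z$ and independent of $\eta^-$. By Proposition 7, w.h.p.
$$s_{u^-}(z_i,\lambda^{0.8})>\lambda^{0.55}\ge2K\rho.$$
The site remains regular in $\eta^-$ because the other sites are far away. Lemma 4 gives a potential $u^\flat$, constant on $B(z_i,K\rho)$, with
$$\operatorname{gap}_{\eta^-}(u^\flat)\lesssim\lambda^{0.1}\rho^{5/4}\lambda^{0.6}\log\lambda=o(\rho^3).$$

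On this disc, divide lengths by $\rho$ and masses by $\rho^2$. By regularity, the restriction of $\eta^-$ tends weakly to zero. By the law of large numbers, that of $\eta^+$ tends weakly to $g_{j_i}$ in probability. Their difference has mass zero and bounded variation, so it converges to $g_{j_i}$ in the norm $\|\cdot\|$.

Take an optimal potential for $g_{j_i}$ that vanishes at the origin, and truncate it to lie between $\pm(K-|x|)^+$. This leaves it unchanged on $B(K/2)$. Let $w$ be its copy scaled to $B(z_i,K\rho)$. Then $u^\flat+w$ is a potential, and
$$\|\eta^+\|\ge\langle u^\flat+w,\eta^+\rangle\ge\|\eta^-\|+\rho^3\|g_{j_i}\|-o(\rho^3).$$
Every optimal $u$ for $\eta^+$ therefore satisfies
$$\langle u,\eta^+-\eta^-\rangle\ge\|\eta^+\|-\|\eta^-\|\ge\rho^3\|g_{j_i}\|-o(\rho^3).$$
This proves $(*)$. The law of large numbers also shows that w.h.p. each special site has a target at distance between $3\delta\rho$ and $\rho$ from it.

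*Step 3: each entry requires a guess.* Condition on everything except the special scenarios, including the seed. Assume the high-probability events above. The vector $(j_1,\dots,j_T)$ is still uniform. Call a run *clean* if no special site is lossy in it. We show that at most $(J-1)^T$ runs are clean.

By $(*)$ and Lemma 8(i), no core robot of a special site reaches distance $2\delta\rho$ from that site in a clean run. To serve the target found above, some other robot must reach the circle of radius $(1+3\delta)\rho$. Call the first such moment the *entry* to the site. Up to and including that moment, all other robots are farther than $\rho$ from the core robots and core targets.

Consider the clean runs that share the scenarios on some proper subset $S$ of the special sites. By causality, any two of them agree until a special site outside $S$ is entered in either run, apart from the motion of the core robots of those sites. All these runs therefore share the first such site $z_i$ and the trajectory of the entering robot. We break ties by index.

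The last part of this trajectory runs from a point $x$ at radius $V\rho$ to a point $y$ at radius $(1+3\delta)\rho$, within the trap. By $(*)$ and Lemma 8(ii), there is a value of $j_i$ for which this motion makes $z_i$ lossy. So the runs under consideration fall into at most $J-1$ classes according to $j_i$.

Start with $S=\varnothing$, and repeat the argument within each class after adding $z_i$ to $S$. This gives at most $(J-1)^T$ clean runs. By (9),
$$\mathbf P_{\rm uniform}(\text{excess}\le m)\le(1-1/J)^T+o(1).$$
No estimate depended on the strategy. Letting $n\to\infty$ and then $T\to\infty$ proves Theorem 1. ∎

## VI. A Strategy That Attains the Exponent

We keep the scaled square and $\pi\rho^2=\alpha\log n$. Both radii are now at least $\rho$, and the robots ignore longer links. Call a point of $Q\cap\mathbb Z^2$ *uncovered* if no robot starts within distance $\rho-1$ of it. The following phases run on a fixed timetable, and $C=C(\alpha)$ is a large constant.

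**Strategy (Local Repair).**

1. Each initial component of diameter at most $C\rho$ sends one messenger to sweep the surrounding disc of radius $C\rho$. When the messenger meets a component of diameter greater than $C\rho$, it reports its robots and sensed targets, and waits.
2. For each uncovered point, the nearest robot of the large component visits it and returns.
3. If the large component now knows all robots and targets, it computes an optimal assignment. The messengers take it home, and all robots go straight to their targets.

If no assignment is issued, all robots gather at the center and finish after a sweep of the square.

*Proof of Theorem 2.* First let $\alpha\le1$. Divide $Q$ into equal square cells with side between $\rho/4$ and $\rho/3$, and put $h=\lceil32\pi/\alpha\rceil$. Any given $h$ cells are all free of robots with probability at most $n^{-2}$. So w.h.p. every block of $10h\times10h$ cells has fewer than $h$ empty cells.

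Among any $h$ rows of a block, one is then fully occupied, and the same holds for columns. Robots in cells that share a side are linked, and blocks shifted by one cell share a full row or column. Hence all full rows and columns belong to one component, which comes within $O(\rho)$ of every point.

A link that crosses a full row or column has an endpoint within $\rho/2+\sqrt2\rho/3<\rho$ of a robot in it. Every robot outside the large component is enclosed, within distance $O(\rho)$, by full rows, full columns, and sides of $Q$. All other components therefore have diameter $O(\rho)$. For large $C$ every messenger succeeds, and every trip has length $O(\rho)$. Each target is within distance one of a grid point, so all targets are found.

It remains to count the trips. A small component has empty half-discs of radius $\rho$ beyond its leftmost and rightmost robots, which coincide or are within $O(\rho)$ of each other. Away from the boundary these half-discs have total area $\pi\rho^2$. Near a single side, use the extreme robots in the direction of that side. At least half of the area then lies in $Q$. Only $O(1)$ components lie near the corners. The expected number of small components is thus
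$$O\big(n\rho^2e^{-\pi\rho^2}+\sqrt n\,\rho^3e^{-\pi\rho^2/2}+1\big)\le n^{1-\alpha+o(1)}.$$
The expected number of uncovered points is
$$O\big(ne^{-\pi(\rho-1)^2}+\sqrt n\,\rho\, e^{-\pi(\rho-1)^2/2}+\rho^2\big)\le n^{1-\alpha+o(1)}.$$
Markov's inequality and division by $\sqrt n$ give the stated bound.

If $\alpha>1$, the initial network is connected w.h.p. by [4]. The expected number of targets that no robot senses is
$$O\big(ne^{-\pi\rho^2}+\sqrt n\,\rho\, e^{-\pi\rho^2/2}+\rho^2e^{-\pi\rho^2/4}\big)=o(1).$$
The centralized assignment of [1] is then exactly optimal w.h.p. ∎

## VII. Conclusion and Discussions

For $\pi nr^2=\alpha\log n$ with fixed $\alpha\in(0,1)$, the smallest excess distance attainable w.h.p. is $n^{1/2-\alpha+o(1)}$. Waiting and relaying can rescue individual disconnected instances, but they do not change the leading term in the number of robots needed for exact optimality. Two questions remain open.

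*The critical window.* Our results do not cover exact optimality when $\pi nr^2=(1+o(1))\log n$. It may still be attainable there while the number of isolated robots grows slowly.

*Finite networks.* Unlike the sufficient conditions in [1], our bounds are asymptotic, and the exponents in Section IV make them effective only for extremely large $n$. A useful lower bound for networks of practical size would need a more economical way to find quiet regions.
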